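# Weighted Wilcoxon-type SCAD with Model-Dependent Weights: The Oracle Property under Casewise and Cellwise Outliers

Claude

*Autonomous unpublished manuscript*

**Summary.** Wang and Li (2009) proved that the weighted Wilcoxon-type SCAD estimator is selection consistent and asymptotically normal when the number $d$ of covariates is fixed. In their theory, weights that guard against leverage points cost efficiency. We recompute the weights from the currently selected covariates and show that this cost disappears, even in high dimensions and with adversarial outliers.

Let $s$ be the number of nonzero coefficients. We assume that $s\log(nd)=o(n)$, that the error density has bounded variation, and that the covariates are well conditioned and either Gaussian, or sub-Gaussian with $s\log n=o(\sqrt n)$. An adversary may alter the response and the relevant covariates of at most $m$ subjects, where $m$ is given, and also $O(\sqrt n)$ entries of each irrelevant covariate. Suppose that the nonzero coefficients exceed a large multiple of $\{\log(nd)/n\}^{1/2}$ and that
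$$ms+m^2\log(2s)=o(n).$$
Then the suitably tuned method, with a final adjustment in small models, selects the true model. It also lies within $o_p(n^{-1/2})$ of the unweighted Wilcoxon estimator computed from the true model and the clean data.

For standard normal covariates and errors with finite Fisher information, the condition on $m$ is necessary for any estimator to have the oracle property. If instead $k$ entries of every column may be altered, the exact condition is $k^2s^2\log(2s)=o(n)$. The optimal weights need a combinatorial search. A polynomial-time version works under a stronger condition on $m$.

**Key words:** Adversarial contamination; Cellwise outliers; High-dimensional regression; Leverage points; Oracle property; Rank regression; SCAD.

## 1. Introduction

Studies that record thousands of measurements per subject rarely record all of them correctly. Some subjects are atypical as a whole, and isolated faulty readings may be scattered over almost every row of the data matrix (Alqallaf et al., 2009). Ideally, variable selection on such data would lose nothing relative to an analysis of the clean data under the correct model.

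Wang and Li (2009) combined a weighted Wilcoxon dispersion with the SCAD penalty of Fan and Li (2001), and called the result the WW-SCAD. Their Theorem 1 gives selection consistency and asymptotic normality for fixed $d$. Constant weights yield the oracle variance but give no protection against leverage points. Nonconstant weights give protection, but they involve all $d$ candidate covariates and in general inflate the variance.

Later work has followed three lines.

* Wang et al. (2020) and Zhou, Wang and Zou (2024) proved high-dimensional oracle properties for rank and convoluted rank regression. Cai et al. (2024) and Tu et al. (2026) obtained Bahadur representations. In these results every observation follows the regression model.
* Loh (2017) allowed leverage weights in high-dimensional M-estimation, again for observations that follow the model, with the weighted estimator as the oracle. Avella-Medina and Ronchetti (2018) studied penalized bounded-influence estimators in shrinking contamination neighborhoods.
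* Under adversarial contamination, Balakrishnan et al. (2017) and Gao (2020), among others, bounded the distance to the true sparse parameter. Such bounds do not identify a limit distribution.

The closest results on contamination are recent. Chen et al. (2026) approximate the clean sample mean and the clean least squares estimator from corrupted data. Their regression model has isotropic Gaussian covariates, Gaussian errors and no variable selection. Iverson et al. (2026) show that altering $m$ observations can move any accurate estimator of an $s$-dimensional Gaussian mean by order $(m+\sqrt{ms})/n$, which is sharp up to logarithms.

This paper extends the theorem of Wang and Li to exponentially large $d$ and to adversarial outliers in both $\mathbf x$ and $y$, and it removes the loss of efficiency. The weights are computed from the current model, so a faulty reading of an unselected covariate does not cause its row to be discarded. They also look for groups of rows that point in a common direction, which weights based on the length of each row cannot detect. The main technical step shows that the unsmoothed Wilcoxon dispersion has quadratic curvature down to distances of order $1/n$, uniformly near the true parameter.

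Section 2 defines the procedure. Section 3 states its asymptotic properties and shows that the tolerated number of outliers is the largest possible. Section 4 concludes, and the Appendix contains the proofs.

## 2. The WW-SCAD with Model-Dependent Weights

The clean data follow the model
$$Y_i=\alpha+\mathbf x_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n,$$
where $\beta_0\in\mathbb R^d$ has support $S$ of size $s\ge1$. We observe $(\mathbf x_i^*,Y_i^*)$. For integers $m\ge1$ and $k\ge0$, the observed sample is an **$(m,k)$-contamination** of the clean one if

* $(\mathbf x^*_{iS},Y_i^*)=(\mathbf x_{iS},Y_i)$ for all $i$ outside a set $O$ with $|O|\le m$, and
* each column $j\notin S$ of the design matrix is altered in at most $k$ entries.

The positions and values of the alterations are arbitrary and may depend on $\beta_0$ and on the whole clean sample. *Casewise* contamination of $m$ rows is covered by taking $k=m$. *Cellwise* contamination of $k$ entries in every column, including the response, is covered by taking $m=(s+1)k$. When $(d-s)k\ge n$, every row may be corrupted.

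We write $\|\cdot\|$ for Euclidean and spectral norms, and $\mathbf X_{B,T}$ for the submatrix of the design with rows $B$ and columns $T$. Put $L=\log(nd)$.

### 2.1 The estimator

First truncate every entry of $\mathbf X^*$ to $[-\kappa\sqrt L,\kappa\sqrt L]$, where $\kappa$ is a constant. We keep the name $\mathbf X^*$ for the result. For a candidate model $T$, define a set $H(T)$ of retained rows by one of two rules.

**Rule G (groups).** Delete a set $D$ of $m$ rows that minimizes
$$\max\{\|\mathbf X^*_{B,T}\|:\ B\cap D=\emptyset,\ |B|\le m\}.$$

**Rule P (pairs).** Repeat $m$ times: among the remaining rows, find $i\ne j$ that maximize $|\mathbf x_{iT}^{*\prime}\mathbf x^*_{jT}|$, and delete both. Also delete the $m$ rows of the full sample with the largest $\|\mathbf x^*_{iT}\|$.

Ties, here and below, are broken by any measurable rule. With the weights $b_{ij}=I(i\in H)I(j\in H)$, the weighted dispersion is
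$$Q_H(\beta)=n^{-2}\sum_{i<j}b_{ij}|e_i^*-e_j^*|,\qquad e_i^*=Y_i^*-\mathbf x_i^{*\prime}\beta .$$
For a fixed $a>2$, the SCAD derivative $p_\lambda'(\theta)$ equals $\lambda$ for $0\le\theta\le\lambda$ and $(a\lambda-\theta)_+/(a-1)$ for $\theta>\lambda$.

Start from $\beta^{(0)}=0$. Put $T_l=\{j:|\beta_j^{(l)}|>\lambda\}$, and let $\beta^{(l+1)}$ minimize
$$Q_{H(T_l)}(\beta)+\sum_{j=1}^dp'_\lambda(|\beta_j^{(l)}|)\,|\beta_j|. \tag{1}$$
After $N=\lceil\log_2n\rceil$ steps, set $\widehat S=T_N$. The estimator $\widehat\beta$ minimizes $Q_{H(\widehat S)}$ over vectors supported on $\widehat S$.

### 2.2 Computation

Problem (1) has the form of the WW-SCAD criterion with the linearized penalty of Zou and Li (2008), so it is a linear program. With Rule P the whole procedure runs in polynomial time. Rule G requires a search over subsets.

*Remark 1.* A row of ordinary length $\sqrt s$ is not a leverage point by itself. Yet $m$ such rows with a common direction can move the rank score by order $m\sqrt s/n$. Both rules limit this alignment. Rule G is related to the resilience criterion of Steinhardt, Charikar and Valiant (2018). Canonne et al. (2023) filter through the Gram matrix in robust mean testing.

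## 3. Asymptotic Properties

### 3.1 Notation and assumptions

The quantities $d,s,m,k,\lambda,\beta_0$ and the covariate distribution may vary with $n$. Vectors indexed by $S$ are padded with zeros when needed.

**(A1)** The $\mathbf x_i$ are i.i.d. with mean zero and covariance $\Sigma$. For a constant $K$, we have $Ee^{u'\mathbf x_i}\le e^{K^2\|u\|^2/2}$ for all $u$, and $\lambda_{\min}(\Sigma)\ge1/K$. The truncation constant satisfies $\kappa\ge2K$.

**(A2)** The errors are i.i.d., independent of the covariates, and have a fixed density $f$ of bounded variation.

**(A3)** $sL=o(n)$, and either (a) $s\log n=o(\sqrt n)$ or (b) the $\mathbf x_i$ are Gaussian.

Condition (A2) is implied by finite Fisher information. It requires neither symmetry nor moments. Put $\gamma=\int f^2$ and $\tau=1/(\sqrt{12}\,\gamma)$.

Let $Q$ be the dispersion of the clean sample with $b_{ij}\equiv1$. The **clean oracle** $\widetilde\beta$ minimizes $Q$ over vectors supported on $S$. If there are several minimizers, we take the one that minimizes $(\beta-\beta_0)'\Sigma(\beta-\beta_0)$.

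An estimator $\widehat\beta$ has the **oracle property** if the following holds under every sequence of contaminations: its support is $S$ with probability tending to one, and
$$\frac{\sqrt n\,u'(\widehat\beta-\beta_0)}{\tau\,(u'\Sigma_{SS}^{-1}u)^{1/2}}\ \xrightarrow{d}\ N(0,1) \tag{2}$$
for every nonrandom sequence of unit vectors $u\in\mathbb R^S$.

Finally, define
$$\lambda_0=\sqrt{\frac Ln}+\frac{(m+k)\sqrt L}{n},\qquad
r=\begin{cases}n^{-1}(ms+m^2\log n)^{1/2}&\text{for Rule G},\\[2pt] n^{-1}(ms+m^2\log n+m^2\sqrt{s\log n})^{1/2}&\text{for Rule P}.\end{cases}$$

### 3.2 Asymptotic properties of the estimator

**THEOREM 1.** *Assume (A1)–(A3). There are constants $A$ and $C$, depending only on $K,\kappa,a$ and $f$, with the following property. Suppose that*
$$\lambda\ge A(\lambda_0+r),\qquad s\lambda^2\to0,\qquad \min_{j\in S}|\beta_{0j}|\ge A\lambda .$$
*Then, with probability tending to one and simultaneously for all $(m,k)$-contaminations,*
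$$\operatorname{supp}(\widehat\beta)=S\qquad\text{and}\qquad\|\widehat\beta-\widetilde\beta\|\le Cr .$$
*If also $r=o(n^{-1/2})$, then $\widehat\beta$ has the oracle property.*

When $r=o(n^{-1/2})$ and $k=O(\sqrt n)$, we have $\lambda_0+r=O(\sqrt{L/n})$. This gives the following corollary.

**COROLLARY 1.** *Assume (A1)–(A3) and $k=O(\sqrt n)$. Let $\lambda$ be a sufficiently large constant multiple of $\sqrt{L/n}$, and let $\min_{j\in S}|\beta_{0j}|\ge A\lambda$. With Rule G, $\widehat\beta$ has the oracle property if $ms+m^2\log n=o(n)$. With Rule P, it has the oracle property if in addition $m^2\sqrt{s\log n}=o(n)$.*

*Remark 2.* The limiting covariance in Theorem 1 of Wang and Li (2009) is $\tau^2\mathbf C_{11}^{-1}\mathbf V_{11}\mathbf C_{11}^{-1}$ in their notation. By the Gauss–Markov inequality it is at least $\tau^2\Sigma_{SS}^{-1}$, the covariance in (2). When $d-s\ge n$, signals of order $\sqrt{L/n}$ are needed for exact selection even with clean Gaussian data (Wainwright, 2009).

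### 3.3 The largest tolerable number of outliers

In small models, a final adjustment replaces $\log n$ by $\log(2s)$ in Corollary 1. It uses truncation in every direction, an idea taken from Lugosi and Mendelson (2021).

Let $\hat s=|\widehat S|$, and set $\check\beta=\widehat\beta$ unless $1\le\hat s\le n^{1/4}$. In that range, put $t_n^2=\{n\log(2\hat s)\}^{1/2}/m$ and let $\chi$ denote truncation to $[-t_n,t_n]$. Define
$$\Psi(\beta)=\sup_{u\in\mathbb R^{\widehat S},\ \|u\|=1}\Big|n^{-2}\sum_{i,j}\operatorname{sign}(e_i^*-e_j^*)\,\chi(u'\mathbf x_i^*)\Big| .$$
Let $\check\beta$ minimize $\Psi$ over $\beta\in\mathbb R^{\widehat S}$ with $\|\beta-\widehat\beta\|\le\frac12(\hat s\log n/n)^{1/2}$. A minimizer exists because $\Psi$ takes finitely many values.

**THEOREM 2.** *Assume (A1)–(A3) and $k=O(\sqrt n)$. Use Rule G, with $\lambda$ and $\beta_0$ as in Corollary 1. If*
$$ms+m^2\log(2s)=o(n), \tag{3}$$
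*then $\|\check\beta-\widetilde\beta\|=o_p(n^{-1/2})$ uniformly over $(m,k)$-contaminations, and $\check\beta$ has the oracle property. In particular, with $m=(s+1)k$, this holds under cellwise contamination whenever $k\geq 1$ and*
$$k^2s^2\log(2s)=o(n). \tag{4}$$

Neither condition can be relaxed, even if the true model is known.

**THEOREM 3.** *Let $\mathbf x_i\sim N(0,I_d)$ and $s=o(n)$. Let (A2) hold with $f$ absolutely continuous and of finite Fisher information. Let $\widehat\beta$ be any estimator, which may use $S$, $f$, $m$ and $k$. Suppose that, for a fixed $\nu\ge0$,*
$$\sqrt n\,u'(\widehat\beta-\beta_0)\xrightarrow{d}N(0,\nu^2) \tag{5}$$
*for all sequences of unit vectors $u\in\mathbb R^S$ and of parameters $\beta_0$ with support $S$ and $\min_{j\in S}|\beta_{0j}|\ge1$.*

*(a) If this holds under every sequence of casewise contaminations of $m$ rows, then (3) holds.*

*(b) If this holds under every sequence of cellwise contaminations of $k$ entries per column, then (4) holds.*

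Thus the casewise limit is of order $\min\{\sqrt{n/\log(2s)},\,n/s\}$, and not knowing $S$ does not lower it. For Gaussian covariates with $s\ge n^{2/3}(\log n)^{1/3}$, the polynomial-time Rule P already attains this limit, because then $m^2\sqrt{s\log n}\le(ms)^2/n$. Theorem 3 concerns one estimator that serves all contrasts. It does not restrict an estimator built for a single prespecified contrast.

## 4. Summary

Under (A1)–(A3) and the stated signal and contamination conditions, model-dependent weights let the WW-SCAD match the Wilcoxon fit that knows both the true model and the clean data. In the setting of Theorem 3, conditions (3) and (4) are exact.

The results have limitations. The clean covariates must be sub-Gaussian, which the fixed-$d$ theory does not require, and Gaussian when $s\log n$ is not $o(\sqrt n)$. The bound $m$ and the constant $\kappa$ are inputs, and we have not analyzed a data-driven $\lambda$. We do not know whether (3) can be attained in polynomial time for every $s$.

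## Appendix: Proofs

In Sections A.1–A.5, $c$ and $C$ are positive constants that depend only on $K,\kappa,a,f$. We write "w.h.p." for "with probability tending to one", and we take $n$ large and $\alpha=0$. For standard concentration and empirical process inequalities, see Vershynin (2018).

By (A2), $f$ is bounded, and it is bounded away from zero on some interval. The density $g$ of $\epsilon_{ij}=\epsilon_i-\epsilon_j$ is even and Lipschitz, with $g(0)=\gamma$. Let $F$ be the error distribution function.

Let $e_i=Y_i-\mathbf x_i'\beta$ be the clean residuals. A *score array* at $\beta$ is an antisymmetric array $z$ with $|z_{ij}|\le1$ and with $z_{ij}=\operatorname{sign}(e_i-e_j)$ when $e_i\ne e_j$. Put
$$U(z)=n^{-2}\sum_{i<j}z_{ij}(\mathbf x_i-\mathbf x_j).$$
The vectors $-U(z)$ form the subdifferential of $Q$ at $\beta$. Let $U_0$ be the almost surely unique value at $\beta_0$.

For a set $G$ of rows and $v_{ij}=(\mathbf x_i-\mathbf x_j)'\Delta$, define
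$$\Omega_G(\Delta)=n^{-2}\sum_{i<j;\ i,j\in G}\{|e_i-e_j-v_{ij}|-|e_i-e_j|+z_{ij}v_{ij}\}.$$
Each summand is nonnegative, symmetric in $i$ and $j$, and convex in $\Delta$. When $e_i>e_j$ it equals $2\{v_{ij}-(e_i-e_j)\}_+$.

### A.1 The design and the weights

**LEMMA 1.** *For any nonrandom finite set $\mathcal A$ of unit vectors, w.h.p.*
$$\sum_{i\in B}(\mathbf x_i'u)^2\le C\{\log|\mathcal A|+|B|\log(en/|B|)\}\quad\text{for all }u\in\mathcal A,\ B\neq\emptyset. \tag{6}$$
*Moreover, w.h.p.*
$$\|\mathbf X_{B,S}\|^2\le C\{s+|B|\log(en/|B|)\}\quad\text{for all }B\ne\emptyset, \tag{7}$$
*all columns of $\mathbf X$ have norm at most $C\sqrt n$, all entries are at most $\kappa\sqrt L$ in absolute value, and*
$$\max_{i\ne j}|\mathbf x_{iS}'\mathbf x_{jS}|\le C\{(s+\log n)\log n\}^{1/2}.$$

*Proof.* By (A1), $E\exp\{(\mathbf x_i'u)^2/C_0\}\le2$ for a constant $C_0$. So for $|B|=b$, the sum in (6) exceeds $C_0y$ with probability at most $2^be^{-y}$. Take $y=\log|\mathcal A|+3b\log(en/b)$. A union bound over $u$ and $B$ gives total probability at most $\sum_{b\le n}\{b/(en)\}^b\to0$.

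Taking for $\mathcal A$ a $\frac12$-net of the unit sphere of $\mathbb R^S$ gives (7). Taking the coordinate vectors gives the column bound. The last two claims follow from sub-Gaussian tails and a union bound. For the last one, condition on $\mathbf x_j$ and use (7) with $|B|=1$. ∎

On this event, truncation changes no clean entry. The truncated sample is therefore still an $(m,k)$-contamination.

**LEMMA 2.** *On the event of Lemma 1, for every contamination, every $T$, and every $B\subset H(T)$ with $|B|\le m$,*
$$n^{-1}\sqrt m\,\|\mathbf X^*_{B,S}\|\le C\big(r+\lambda_0|T\triangle S|^{1/2}\big).$$

*Proof.* Let $\ell=|T\triangle S|$. Passing between the column sets $T$ and $S$ changes the inner product of two rows by at most $\kappa^2L\ell$. It changes the squared norm of a submatrix with at most $m$ rows by at most $\kappa^2mL\ell$. It therefore suffices to show that
$$\|\mathbf X^*_{B,T}\|^2\le C(n^2r^2/m+mL\ell).$$

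For Rule G, some candidate $D$ contains $O$, so this follows from (7).

For Rule P, no retained row is longer on $T$ than the longest row outside $O$. Also, no retained pair has a larger absolute inner product than all pairs outside $O$. Otherwise that pair and the $m$ deleted pairs would be $m+1$ disjoint pairs that all meet $O$. Lemma 1 and Gershgorin's theorem for the Gram matrix of the rows now give the bound. ∎

### A.2 Curvature at scale $1/n$

**LEMMA 3.** *There are constants $c_1,c,C$ such that, w.h.p.,*
$$\Omega_G(\Delta)\ge c\,\|\Delta\|\min(\|\Delta\|,1)$$
*simultaneously for*

* *all $\beta=\beta_0+\delta$ with $\delta\in\mathbb R^S$ and $\|\delta\|\le c_1$, and all score arrays at $\beta$;*
* *all $G$ with $|G^c|\le c_1n$;*
* *all $\Delta\in\mathbb R^d$ with $\|\Delta\|\ge C/n$ and $\|\Delta\|_1\le c_1\sqrt{n/L}\,\|\Delta\|$.*

*Proof.* By (A1) and Hölder's inequality, $E(\mathbf x_i'u)_+=E|\mathbf x_i'u|/2\ge c\|u\|$. The Paley–Zygmund inequality then gives $\zeta>0$ such that $P(\mathbf x_i'u\ge2\zeta)\ge4\zeta$ whenever $\|u\|\ge\frac12$. Choose $y_0$, $h>0$ and $f_0>0$ with $f\ge f_0$ on $[y_0-h,y_0+2h]$. Put $p=f_0h/4$ and $\eta=\zeta^2p^2/4$. We work on the event of Lemma 1.

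*Step 1: directions.* We use Maurey's sampling argument. Let $R=c_1\sqrt{n/L}$. A unit vector $u$ with $\|u\|_1\le R$ is the mean of a random vector that equals $0$ or $\pm R$ times a coordinate vector. Average $M=\lceil CR^2/\eta^2\rceil$ independent copies. By the column bound, some realization $u^\circ$ of the average satisfies
$$\|u-u^\circ\|^2+n^{-1}\|\mathbf X(u-u^\circ)\|^2\le\eta^2 .$$
Let $\mathcal U$ be the set of all possible averages with norm at least $\frac12$. It is nonrandom and symmetric, and $|\mathcal U|\le(2d+1)^M\le e^{\eta n}$ if $c_1$ is small. Put $I(u^\circ)=\{i:\mathbf x_i'u^\circ\ge2\zeta\}$. By Hoeffding's inequality, w.h.p. $|I(u^\circ)|\ge3\zeta n$ for all $u^\circ\in\mathcal U$.

*Step 2: residuals.* Condition on $\mathbf X$. Take an $n^{-2}$-net of $\{\delta\in\mathbb R^S:\|\delta\|\le c_1\}$ with $e^{o(n)}$ points. For small $c_1$, (7) shows that each net point $\delta^\circ$ has $|\mathbf x_i'\delta^\circ|>h$ for at most $\zeta n$ rows.

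For a multiple $J\le\eta n$ of four, cut $[y_0,y_0+h]$ into $J$ equal cells. Let $W$ be a union of $J/4$ cells. At least $2\zeta n$ rows of $I(u^\circ)$ satisfy $P(\epsilon_i-\mathbf x_i'\delta^\circ\in W\mid\mathbf X)\ge p$. Hence
$$\#\{i\in I(u^\circ):\epsilon_i-\mathbf x_i'\delta^\circ\in W\}\ge\zeta pn, \tag{8}$$
except with probability $e^{-2\zeta^2p^2n}=e^{-8\eta n}$. There are at most $e^{\eta n+o(n)}2^{\eta n+1}$ choices of $(u^\circ,\delta^\circ,J,W)$. So w.h.p. (8) holds for all of them.

*Step 3: counting pairs.* Let $t=\|\Delta\|\in[C/n,1]$ and $u=\Delta/t$. Choose $u^\circ$ as in Step 1, and let $\delta^\circ$ be the net point nearest to $\delta$. Take $J=4\lceil h/(\zeta t)\rceil$. Then $J=O(1/t)$, and $J\le\eta n$ if $C$ is large.

Discard the rows outside $G$ and the rows with $|\mathbf x_i'(u-u^\circ)|>\zeta$. For small $c_1$, at most $c_1n+\eta^2n/\zeta^2\le\zeta pn/2$ rows are lost.

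Call a cell *rich* for $I(u^\circ)$ if it contains $\epsilon_i-\mathbf x_i'\delta^\circ$ for at least $2\zeta pn/J$ remaining rows of $I(u^\circ)$. By (8), fewer than $J/4$ cells fail to be rich. The same holds for $I(-u^\circ)$. So for at least $J/2$ indices $b$, cell $b+2$ is rich for $I(u^\circ)$ and cell $b$ is rich for $I(-u^\circ)$.

Take remaining rows $i\in I(u^\circ)$ and $j\in I(-u^\circ)$ from two such cells. Then $v_{ij}\ge2\zeta t$, and their residual difference at $\delta^\circ$ lies in $[h/J,3h/J]$. Passing from $\delta^\circ$ to $\delta$ changes this difference by $O(n^{-3/2})$. Therefore $0<e_i-e_j\le4h/J\le\zeta t$, and the pair contributes at least $2\zeta t/n^2$. It follows that
$$\Omega_G(\Delta)\ge\frac J2\Big(\frac{2\zeta pn}J\Big)^2\frac{2\zeta t}{n^2}\ge ct^2 .$$
For $t>1$, convexity and $\Omega_G(0)=0$ give $\Omega_G(\Delta)\ge t\,\Omega_G(\Delta/t)\ge ct$. ∎

### A.3 The clean oracle

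Put $\rho=(s\log n/n)^{1/2}$.

**LEMMA 4.** *Assume (A3)(a). Let $\mathcal A$ be a nonrandom set of unit vectors with $q=s\log n+\log|\mathcal A|\le n$. Then w.h.p.*
$$|u'\{U(z)-U_0+2\gamma\Sigma\delta\}|\le Cq/n$$
*for all $u\in\mathcal A$, all $\delta\in\mathbb R^S$ with $\|\delta\|\le\rho$, and all score arrays $z$ at $\beta_0+\delta$.*

*Proof.* With $c_{ij}=\{u'(\mathbf x_i-\mathbf x_j)\}_+$, we have $u'U(z)=n^{-2}\sum_{i\ne j}c_{ij}z_{ij}$. Let $\delta^\circ$ be the point nearest to $\delta$ in an $n^{-2}$-net of the ball. By (7), $|(\mathbf x_i-\mathbf x_j)'(\delta-\delta^\circ)|<1/n$. So $u'\{U(z)-U_0\}$ lies between the two values of
$$W=n^{-2}\sum_{i\ne j}c_{ij}\{\operatorname{sign}(\epsilon_{ij}-w_{ij})-\operatorname{sign}(\epsilon_{ij})\},\qquad w_{ij}=(\mathbf x_i-\mathbf x_j)'\delta^\circ\pm n^{-1}.$$
There are $e^{O(q)}$ such statistics.

By (6), the $b$th largest value of $(\mathbf x_i'u)^2$ is at most $C\{q/b+\log(en/b)\}$. By (7), the $b$th largest value of $(\mathbf x_i'\delta^\circ)^2$ is at most $C\rho^2\{s/b+\log(en/b)\}$. Since $s^2\le n$, these bounds and (6) for the full sample give
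$$n^{-2}\sum c_{ij}^2\le C,\qquad n^{-2}\sum c_{ij}^4\le C(1+q^2/n),\qquad n^{-2}\sum w_{ij}^4\le C\rho^4 .$$
We condition on $\mathbf X$ and bound the three parts of the Hoeffding decomposition of $W$.

*Mean.* We have $E\operatorname{sign}(\epsilon_{ij}-w)=-2\gamma w+O(w^2)$. The mean of $W$ is therefore $-2\gamma u'\widehat\Sigma\delta^\circ+O(\rho^2)$, where $\widehat\Sigma$ is the sample covariance matrix. By Bernstein's inequality, w.h.p. $|u'(\widehat\Sigma-\Sigma)\delta^\circ|\le C\rho\sqrt{q/n}\le Cq/n$ for all $u$ and $\delta^\circ$.

*Linear part.* Given one of its two errors, the $(i,j)$ summand has conditional mean at most $Cc_{ij}|w_{ij}|$ in absolute value. So the linear part is a sum of $n$ independent, centered, bounded terms. Their squared bounds add up to at most
$$Cn^{-3}\sum c_{ij}^2w_{ij}^2\le Cn^{-1}\rho^2(1+q/\sqrt n)\le Cq/n^2,$$
because $\rho^2\le\min(q/n,n^{-1/2})$. By Hoeffding's inequality, w.h.p. all linear parts are at most $Cq/n$ in absolute value.

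*Degenerate part.* For canonical kernels $h_{ij}$ of independent variables and $p\ge2$,
$$\Big\|\sum_{i\ne j}h_{ij}(\epsilon_i,\epsilon_j)\Big\|_{L^p}\le Cp\Big(\sum_{i\ne j}\|h_{ij}\|_\infty^2\Big)^{1/2}.$$
This follows from decoupling, symmetrization and the moment inequality for Rademacher chaos (de la Peña and Giné, 1999, Chapter 3). Here the right side is at most $Cp/n$. Markov's inequality, with $p$ a large multiple of $q$, shows that w.h.p. all degenerate parts are at most $Cq/n$ in absolute value.

Replacing $\delta^\circ$ by $\delta$ in the mean costs $O(n^{-2})$. ∎

Choose a score array $\tilde z$ at $\widetilde\beta$ with $U(\tilde z)_S=0$, as a function of the errors and the columns in $S$ only. Write $\widetilde U=U(\tilde z)$ and $\tilde\delta=\widetilde\beta-\beta_0$.

**LEMMA 5.** *Under (A1)–(A3), $\|\tilde\delta\|=O_p(\sqrt{s/n})$, the limit (2) holds for $\widetilde\beta$, and w.h.p.*
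$$\|\tilde\delta\|_\infty+\|\widetilde U\|_\infty\le C\sqrt{L/n}.$$

*Proof.* We have $U_0=n^{-2}\sum_i(2R_i-n-1)\mathbf x_i$, where the ranks $R_i$ of the errors are independent of $\mathbf X$. So $U_0$ has covariance $(1-n^{-2})\Sigma/(3n)$. Each $u'U_0$ is sub-Gaussian with variance proxy $K^2\|u\|^2/n$, and it is asymptotically normal by Lyapunov's theorem.

Apply Lemma 3 at $\beta_0$, with all rows and $\Delta=\tilde\delta$. Since $Q(\widetilde\beta)\le Q(\beta_0)$, we obtain $\min(\|\tilde\delta\|,1)\le C\|U_{0S}\|+C/n$. This proves the first claim.

*Case (a).* W.h.p. $\|\tilde\delta\|\le\rho$. Let $\mathbf e_j$ be the $j$th coordinate vector. Apply Lemma 4 to the normalized versions of
$$w_j=\Sigma_{SS}^{-1}\mathbf e_j\ \ (j\in S),\qquad w_j=\mathbf e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}\ \ (j\notin S).$$
These vectors have bounded norms. Up to errors of order $(s\log n+L)/n=O(\sqrt{L/n})$, we obtain $2\gamma\tilde\delta_j=w_j'U_0$ for $j\in S$ and $\widetilde U_j=w_j'U_0$ for $j\notin S$. A union bound gives the sup-norm claims.

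Next apply Lemma 4 to the single direction $\Sigma_{SS}^{-1}u$. W.h.p.
$$2\gamma u'\tilde\delta=u'\Sigma_{SS}^{-1}U_{0S}+O(s\log n/n),$$
which gives (2).

*Case (b).* Case (a) covers bounded $s$, so by passing to subsequences we may assume $s\to\infty$. Let $\Omega$ denote $\Omega_G$ at $\beta_0$ with all rows. We claim that, for each fixed $M$,
$$\sup_{\delta\in\mathbb R^S,\ \|\delta\|\le M\sqrt{s/n}}|\Omega(\delta)-\gamma\delta'\Sigma\delta|=o_p(s/n). \tag{9}$$
The kernel of $\Omega$ is $2\{v_{ij}\operatorname{sign}(\epsilon_{ij})-|\epsilon_{ij}|\}_+$. Its mean given $v_{ij}$ is $\gamma v_{ij}^2+O(|v_{ij}|^3)$. Hence $E\Omega(\delta)=\gamma\delta'\Sigma\delta+o(s/n)$ uniformly. Fix $\eta>0$ and split the pairs into two groups.

The pairs with $|\epsilon_{ij}|>\eta$ contribute at most $C(\eta n)^{-1}\sum_{i\in B}(\mathbf x_i'\delta)^2$, where $B=\{i:|\mathbf x_i'\delta|>\eta/2\}$. By (7), $|B|=o(n)$. A second use of (7) shows that the contribution is uniformly $o(s/n)$ w.h.p. Its expectation is $O(\|\delta\|^3/\eta^2)=o(s/n)$.

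For the pairs with $|\epsilon_{ij}|\le\eta$, write the U-statistic as an average of sums over disjoint pairs. The kernel is 2-Lipschitz in $v_{ij}$ and vanishes at zero. Symmetrization and contraction bound the expected supremum of the centered contribution by
$$CM\sqrt{s/n}\,\{sP(|\epsilon_{12}|\le\eta)/n\}^{1/2}\le CM\sqrt\eta\,s/n .$$
Letting $\eta\downarrow0$ proves (9).

Now $Q(\beta_0+\delta)-Q(\beta_0)=\Omega(\delta)-U_0'\delta$. Compare $\tilde\delta$ with $\delta_1=(2\gamma\Sigma_{SS})^{-1}U_{0S}$ using (9). This gives $\|\tilde\delta-\delta_1\|=o_p(\sqrt{s/n})$. Since $n\delta_1'\Sigma\delta_1\sim\tau^2(1-n^{-2})\chi_s^2$, we conclude that $n\tilde\delta'\Sigma\tilde\delta/s\to\tau^2$ in probability.

The law of $\Sigma_{SS}^{1/2}\tilde\delta$ is rotation invariant, by the equivariance of $\widetilde\beta$. So $\sqrt n\,\tilde\delta$ has the law of $\{\tau+o_p(1)\}\Sigma_{SS}^{-1/2}Z$, where the factor is scalar and $Z\sim N(0,I_s)$. This gives (2) and the bound on $\|\tilde\delta\|_\infty$.

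Finally, for $j\notin S$,
$$\widetilde U_j=w_j'\widetilde U=n^{-1}\sum_i\psi_i\,w_j'\mathbf x_i,\qquad \psi_i=n^{-1}\sum_b\tilde z_{ib}\in[-1,1].$$
The Gaussian variables $w_j'\mathbf x_i$ are independent of all the $\psi_i$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 1

Work on the events of Lemmas 1, 3 and 5, with $\|\tilde\delta\|\le c_1$. These events depend only on the clean sample. Fix any contamination. Since $\lambda\to0$, we have $m=o(n)$.

*Step 1: a basic inequality.* For a model $T$, put $H=H(T)$, $G=H\setminus O$ and $B=H\cap O$. Then $|G^c|\le4m$. Evaluate $\Omega_G$ at $(\widetilde\beta,\tilde z)$. We claim that, for all $\Delta$,
$$Q_H(\widetilde\beta+\Delta)-Q_H(\widetilde\beta)\ge\Omega_G(\Delta)-C\big(r+\lambda_0|T\triangle S|^{1/2}\big)\|\Delta\|-C\lambda_0\|\Delta_{S^c}\|_1 . \tag{10}$$

First restore the columns outside $S$ to their clean values, and call the resulting rows $\mathbf x_i^\dagger$. This leaves $Q_H(\widetilde\beta)$ unchanged. It changes $Q_H(\widetilde\beta+\Delta)$ by at most $2\kappa k\sqrt L\,\|\Delta_{S^c}\|_1/n$.

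The rows in $G$ are now clean. The increment of the dispersion therefore differs from $\Omega_G(\Delta)-\widetilde U'\Delta$ only through pairs that meet $G^c$, and by at most
$$\frac1n\sum_{i\in G^c}|\mathbf x_i'\Delta|+\frac1n\sum_{i\in B}|\mathbf x_i^{\dagger\prime}\Delta|+\frac{5m}{n^2}\sum_{i\in G}|\mathbf x_i'\Delta| .$$
Split $\Delta$ into $\Delta_S$ and $\Delta_{S^c}$. For $\Delta_S$, use the Cauchy–Schwarz inequality, (7) and Lemma 2. For $\Delta_{S^c}$, use the entry bound $\kappa\sqrt L$. By Lemma 5, $|\widetilde U'\Delta|\le C\lambda_0\|\Delta_{S^c}\|_1$. This proves (10).

*Step 2: one iteration.* We adapt the contraction argument for multi-stage relaxation (Zhang, 2010; Tan, Wang and Zhou, 2022) to weights that change between stages. Put
$$\Delta_l=\beta^{(l)}-\widetilde\beta,\qquad\mu_l=\#\{j\in S:|\beta_j^{(l)}|<a\lambda\},\qquad\phi_l=|T_l\setminus S| .$$
Then $|T_l\triangle S|\le\mu_l+\phi_l$.

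The penalty coefficients in (1) lie in $[0,\lambda]$. They vanish on all but $\mu_l$ elements of $S$, and they equal $\lambda$ outside $S\cup T_l$. Compare the values of (1) at $\beta^{(l+1)}$ and $\widetilde\beta$. For large $A$, (10) gives
$$\Omega_G(\Delta_{l+1})+\frac\lambda2\|(\Delta_{l+1})_{(S\cup T_l)^c}\|_1\le\big(2\lambda\sqrt{\mu_l}+C\lambda_0\sqrt{\phi_l}+Cr\big)\|\Delta_{l+1}\| .$$

Suppose that $\phi_l\le C_1s$ for a fixed $C_1$. The factor in parentheses is then $O(\lambda\sqrt s)=o(1)$. Since $\Omega_G\ge0$, we also have $\|\Delta_{l+1}\|_1\le O(\sqrt s)\|\Delta_{l+1}\|$, and $\sqrt s=o(\sqrt{n/L})$. Lemma 3 and $r\ge1/n$ therefore yield
$$\|\Delta_{l+1}\|\le C_2\big(\lambda\sqrt{\mu_l}+\lambda_0\sqrt{\phi_l}+r\big), \tag{11}$$
where $C_2$ depends on neither $A$ nor $C_1$.

*Step 3: contraction.* We have $\mu_0=s$ and $\phi_0=0$, so $\|\Delta_1\|\le2C_2\lambda\sqrt s$. By Lemma 5, $|\widetilde\beta_j|\ge(A-1)\lambda$ on $S$. Consequently,
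$$\sqrt{\mu_l}\le\frac{\|\Delta_l\|}{(A-a-1)\lambda},\qquad\sqrt{\phi_l}\le\frac{\|\Delta_l\|}\lambda .$$
For large $A$, (11) gives $\|\Delta_{l+1}\|\le\frac12\|\Delta_l\|+C_2r$. By induction, $\|\Delta_l\|\le2C_2\lambda\sqrt s$ for all $l\ge1$, so the supposition in Step 2 holds throughout with $C_1=4C_2^2$. Hence
$$\|\Delta_N\|\le2^{2-N}C_2\lambda\sqrt s+2C_2r<\lambda,$$
which implies $\widehat S=S$.

For the final fit, use (10) with $T=S$ and $\Delta=\widehat\beta-\widetilde\beta$. Lemma 3 gives $\|\widehat\beta-\widetilde\beta\|\le Cr<\lambda$, so the support of $\widehat\beta$ is exactly $S$. If $r=o(n^{-1/2})$, then (2) follows from Lemma 5. ∎

### A.5 Proof of Theorem 2

Under (3), $m=o(\sqrt n)$ and $r^2=o(\log n/n)$. So Theorem 1 applies, and w.h.p. $\widehat S=S$. If $s>n^{1/4}$, then $r=o(n^{-1/2})$ and the result follows.

By passing to subsequences, assume $s\le n^{1/4}$. Then (A3)(a) holds, and
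$$t_n^2/\log(2s)\to\infty,\qquad mt_n=o(\sqrt n).$$
Since $r=o(\rho)$, w.h.p. the search region contains $\widetilde\beta$ and lies within distance $\rho$ of $\beta_0$.

Contamination changes $\Psi$ by at most $4mt_n/n=o(n^{-1/2})$, so we may study $\Psi$ on the clean data. Put $\psi_i(\beta)=n^{-1}\sum_j\operatorname{sign}(e_i-e_j)$ and $\omega_u(\mathbf x)=u'\mathbf x-\chi(u'\mathbf x)$. The quantity inside the absolute value in $\Psi$ is
$$u'U(z)-n^{-1}\sum_i\psi_i(\beta)\,\omega_u(\mathbf x_i), \tag{12}$$
where $z$ is a score array at $\beta$.

Apply Lemma 4 with a $\frac12$-net of the unit sphere of $\mathbb R^S$, at both $\beta$ and $\widetilde\beta$. Uniformly over the region,
$$U(z)_S=-2\gamma\Sigma_{SS}(\beta-\widetilde\beta)+o_p(n^{-1/2}).$$

It remains to bound the second term of (12). Let $\eta_n^2=\sup_un^{-1}\sum_i\omega_u(\mathbf x_i)^2$. If $b\ge1$ rows have $|u'\mathbf x_i|>t_n$, then (7) gives $bt_n^2\le C\{s+b\log(en/b)\}$. So either $b\le s$ or $\log(en/b)\ge ct_n^2$. Using (7) again, w.h.p.
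$$\eta_n^2\le Cs\log n/n+Ce^{-ct_n^2/2}=o(s^{-2}).$$

Given $\mathbf X$, the variables $2F(\epsilon_i)-1$ are independent, centered and bounded. By (7), the map $u\mapsto\omega_u$ is $C$-Lipschitz in the empirical $L^2$ norm. Dudley's inequality gives
$$\sup_u\Big|n^{-1}\sum_i\{2F(\epsilon_i)-1\}\omega_u(\mathbf x_i)\Big|=O_p\big(\sqrt{s\eta_n/n}\big)=o_p(n^{-1/2}).$$

Halfspaces in $\mathbb R^{s+1}$ have VC dimension $s+2$. Hence, uniformly in $y\in\mathbb R$ and $\delta\in\mathbb R^S$,
$$n^{-1}\sum_j\operatorname{sign}(y-\epsilon_j+\mathbf x_j'\delta)=2EF(y+\mathbf x'\delta)-1+O_p(\sqrt{s/n}).$$
Set $y=\epsilon_i-\mathbf x_i'\delta$. Since $F$ is Lipschitz, (7) gives
$$n^{-1}\sum_i\{\psi_i(\beta_0+\delta)-2F(\epsilon_i)+1\}^2\le C\|\delta\|^2+O_p(s/n).$$
By the Cauchy–Schwarz inequality and Lemma 5, the second term of (12) is uniformly $o_p(1)\|\beta-\widetilde\beta\|+o_p(n^{-1/2})$. Therefore
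$$\Psi(\beta)=2\gamma\|\Sigma_{SS}(\beta-\widetilde\beta)\|+o_p(1)\|\beta-\widetilde\beta\|+o_p(n^{-1/2}),$$
uniformly in $\beta$ and in the contamination.

The inequality $\Psi(\check\beta)\le\Psi(\widetilde\beta)$ now gives $\|\check\beta-\widetilde\beta\|=o_p(n^{-1/2})$. Lemma 5 yields the oracle property. Finally, (4) implies $k=O(\sqrt n)$ and implies (3) for $m=(s+1)k$. ∎

### A.6 Proof of Theorem 3

The covariates outside $S$ are independent noise and are never altered, so we write $\mathbf x_i$ for $\mathbf x_{iS}$. Since (5) holds for all sequences, it holds uniformly in $\beta_0$, $u$ and the contamination. It therefore also holds for mixtures over these, and for laws within $o(1)$ of such mixtures in total variation.

Let $\beta^\circ$ have all coordinates on $S$ equal to $b_n$, where $b_n\ge2$ is arbitrary for now. If (3) fails, then along a subsequence one of three cases occurs, for some $c>0$:

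1. $s$ is bounded and $m\ge c\sqrt n$;
2. $s\to\infty$ and $ms\ge cn$;
3. $s\to\infty$ and $m^2\log s\ge cn$.

**Case 1.** Fix $j\in S$, and compare $\beta^\circ$ with $\beta^\circ+\theta n^{-1/2}\mathbf e_j$. Couple the two responses maximally given $\mathbf x_i$. They differ with probability at most $\theta n^{-1/2}\int|f'|$, which is at most $m/(2n)$ for small $\theta>0$. So w.h.p. the second sample is a contamination of the first. Then $\sqrt n(\widehat\beta_j-b_n)$ converges to both $N(0,\nu^2)$ and $N(\theta,\nu^2)$, a contradiction.

**A correlation inequality for Cases 2 and 3.** Draw $\beta_0=\beta^\circ+Mn^{-1/2}\omega$, where the $\omega_j$, $j\in S$, are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $\Pi$ be the density of $\beta_0$. Let $P$ and $E$ refer to the joint law of $\beta_0$ and the clean sample.

Put $R=\sqrt{n/s}\,\|\widehat\beta_S-\beta_{0S}\|$. Apply (5) with $u$ uniform on the sphere and independent of everything else. This gives $RZ\xrightarrow{d} N(0,\nu^2)$ for an independent standard normal $Z$. Thus $Ee^{-y^2R^2/2}\to e^{-y^2\nu^2/2}$ for every $y$, and $R\to\nu$ in probability.

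Let $\bar\beta=\widehat\beta_S$ if $\|\widehat\beta_S-\beta^\circ\|\le(M+\nu+1)\sqrt{s/n}$, and $\bar\beta=\beta^\circ$ otherwise. Put $\Delta=\bar\beta-\beta_0$. Then
$$P(\bar\beta\ne\widehat\beta_S)\to0,\qquad\|\Delta\|\le(2M+\nu+1)\sqrt{s/n},\qquad E\|\Delta\|^2=\{\nu^2+o(1)\}s/n .$$

Let $\varphi=-f'/f$. Integration by parts in $\beta_0$, as in the van Trees inequality (Gill and Levit, 1995), gives
$$E\Big[\Delta'\Big\{\sum_i\varphi(\epsilon_i)\mathbf x_i+\nabla\log\Pi(\beta_0)\Big\}\Big]=s .$$
Also, $E\|\nabla\log\Pi(\beta_0)\|^2=\pi^2ns/M^2$.

Choose $M$ large. Choose a bounded function $\sigma$, with $E\sigma(\epsilon_i)=0$, that is close to $\varphi$ in $L^2(f)$. Both choices depend only on $\nu$ and $f$. By the Cauchy–Schwarz inequality, $V=\sum_i\sigma(\epsilon_i)\mathbf x_i$ satisfies $E(\Delta'V)\ge s/2$. After rescaling $\sigma$, there is a constant $c_0>0$ with
$$|\sigma|\le1,\qquad v=E\sigma(\epsilon_i)^2>0,\qquad E(\Delta'V)\ge c_0s . \tag{13}$$

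**Case 2.** The construction follows the idea of tracing attacks (Dwork et al., 2015). Put $l=\lceil cn/s\rceil\le m$, so that $l\to\infty$ and $ls\asymp n$. For an independent, uniformly chosen set $B$ of $l$ rows, define
$$\xi=(lsv)^{-1/2}\sum_{i\in B}\sigma(\epsilon_i)\mathbf x_i .$$
Then $\|\xi\|\to1$ in probability.

Condition on $\beta_0$, on $B$ and on the rows in $B$. The direction $\xi/\|\xi\|$ is then fixed. The sample has the law of a clean sample in which $l$ rows are overwritten by fixed values. By (5), $\sqrt n\,\xi'\Delta\xrightarrow{d} N(0,\nu^2)$.

However, (13) gives $E(\sqrt n\,\xi'\Delta)\ge c_0\{ls/(nv)\}^{1/2}$, which is bounded away from zero. For any numbers $y_i$,
$$E_B\Big(\sum_{i\in B}y_i\Big)^2\le\frac ln\sum_iy_i^2+\Big(\frac ln\sum_iy_i\Big)^2 .$$
Take $y_i=\sigma(\epsilon_i)\mathbf x_i'\Delta$, and use $E\|\mathbf X\|^2=O(n)$ and $E\|V\|^2\le ns$. This gives $E\{n(\xi'\Delta)^2\}=O(1+ls/n)=O(1)$. By uniform integrability the mean must tend to zero, a contradiction.

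**Case 3.** Define $t$ by $P(|Z|>t)=q=s^{-1/4}$, so that $t^2\sim\frac12\log s$. Put
$$h(y)=\operatorname{sign}(y)I(|y|>t),\qquad\mu=E\{Zh(Z)\}\ge tq,\qquad\varrho=\theta/(\mu\sqrt n),$$
where $\theta\in(0,1)$ is a small constant. Then $\varrho\to0$. For a unit vector $u$, consider the law whose density with respect to $P$ is
$$\Lambda_u=\prod_i\{1+\varrho\,\sigma(\epsilon_i)h(u'\mathbf x_i)\}.$$

This law leaves the covariate distribution unchanged. A maximal coupling given $\mathbf x_i$ alters each response with probability at most $\varrho q\le\theta/(t\sqrt n)\le m/(2n)$. Since $m\to\infty$, w.h.p. at most $m$ responses are altered. Hence (5) holds under the law $P_1$ that draws $u$ uniformly and then uses the density $\Lambda_u$.

Let $y=u'w$ for unit vectors $u$ and $w$. Since $h$ is odd and $Eh(Z)^2=q$, its Hermite expansion gives
$$|E\{h(u'\mathbf x_i)h(w'\mathbf x_i)\}-\mu^2y|\le q|y|^3 .$$
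Therefore $E(\Lambda_u\Lambda_w)=(1+z/n)^n$ for a number $z$ with $|z-\theta^2vy|\le s^{1/4}|y|^3$.

Put $D_u=\Lambda_u-1-\theta n^{-1/2}u'V$. We have $E(\Lambda_uV)=\theta v\sqrt n\,u$ and $E(VV')=nvI_s$. Hence
$$E(D_uD_w)=(1+z/n)^n-1-\theta^2vy .$$
The inequality $|(1+z/n)^n-1-z|\le z^2e^{|z|}$ shows that, for large $s$, this is at most $Cs^{-1}e^{sy^2/8}$ in absolute value.

For independent uniform $u$ and $w$, the even moments of $\sqrt s\,y$ are at most those of $Z$. So $Ee^{sy^2/4}\le\sqrt2$. Let $M_j=\int D_u\,u^{\otimes j}\,du$, where $du$ is the uniform probability measure. In Frobenius norm,
$$E\|M_j\|_F^2=\iint y^jE(D_uD_w)\,du\,dw=O(s^{-1-j/2}),\qquad j=0,1,2 .$$

The marginal of $P_1$ has density $1+M_0$ with respect to $P$, so $P_1(\bar\beta\ne\widehat\beta_S)\to0$. Thus $\sqrt n\,u'\Delta\xrightarrow{d} N(0,\nu^2)$ under $P_1$. On the other hand, by (13) and the bound on $\|\Delta\|$,
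$$E_1(\sqrt n\,u'\Delta)=\frac\theta sE(V'\Delta)+\sqrt n\,E(M_1'\Delta)\ge\theta c_0-O(s^{-1/4}),$$
$$E_1\{n(u'\Delta)^2\}=nE\{\Delta'(s^{-1}I_s+M_2)\Delta\}=O(1).$$
Uniform integrability again gives a contradiction. This proves part (a).

**Part (b).** If (4) fails, then Case 1 or Case 3 holds with $m=sk$. Those constructions alter responses only. They add to $\mathbf Y$ a vector $\eta$ with at most $sk$ nonzero entries; if more are needed, we set $\eta=0$. In the maximal couplings, draw the two responses independently given $\mathbf x_i$ when they differ. The joint law of $(\mathbf X,\epsilon,\eta)$, together with $(u,\omega)$ in Case 3, does not depend on $b_n$.

Assign the altered rows cyclically to the $s$ columns, so that each column receives at most $k$ rows. If row $i$ is assigned to column $j$, leave $Y_i$ unchanged and subtract $\eta_i/\beta_{0j}$ from the $(i,j)$ entry of $\mathbf X$. This is a cellwise contamination, and its residuals at $\beta_0$ are again $\epsilon_i+\eta_i$.

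Given $(\epsilon,\eta)$, and $(u,\omega)$ in Case 3, the matrix $\mathbf X$ has a Lebesgue density. It has been translated by a fixed matrix that tends to zero as $b_n\to\infty$. Translation is continuous in $L^1$. By dominated convergence, for each $n$ we can choose $b_n$ so large that the two contaminated joint laws are within $1/n$ in total variation. The contradictions of Cases 1 and 3 therefore persist. ∎
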